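# Exact Asymptotics for Outlier Hypothesis Testing with Many Distinct Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study outlier hypothesis testing on a fixed finite alphabet when the number of outliers is unknown and each outlier has its own unknown distribution. There are $M$ sequences of length $n$, and $M$ may grow exponentially. A test must flag each nominal sequence with probability at most $e^{-n\lambda}$, under all distributions and with up to $T<M/2$ outliers. For nominal and anomalous distributions of full support, we find the optimal exponent for missing a given outlier, in the worst case over $t-1$ other outliers. The answer is governed by the margin $g=M-T-t$. If $g\to\infty$, ignorance of the distributions costs no exponent as long as $g$ is at least $\sqrt M$ on the exponential scale. Below that point, the nominal distribution must be replaced by a ball in Chernoff information of radius $\lim\frac1n\log(M/g^2)$. When $t$, $T$ and $g$ are proportional to $M\ge n^{1/2+\delta}$, we also find the remaining loss in $n\lambda$ at a fixed miss probability, with its exact constant. For polynomial $M$ this loss has order $\sqrt{n/\log n}$. One test, which knows neither the distributions nor $t$, attains the first result exactly and the second up to $O(\log n)$.

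## I. Introduction

In outlier hypothesis testing, introduced by Li, Nitinawarat and Veeravalli [2], most of $M$ observed sequences follow an unknown nominal distribution, and one has to find the others. Zhou, Wei and Hero [1] considered the version in which the number of outliers is unknown and every outlier may follow a different distribution. They adopted Gutman's generalized Neyman–Pearson criterion [3], under which wrong decisions must be exponentially rare for all distributions.

Their analysis leaves a basic question open: how much can outliers hide one another? The bounds in [1] are derived for fixed $M$. The dependence on $M$ and on the number of outliers is worked out there only for identical anomalous distributions, and the general case is described as challenging.

There is also an obstacle in the formulation. If the outlier set $\mathcal B$ is strictly contained in another admissible set $\mathcal C$, all sequences outside $\mathcal C$ are nominal. The divergence $\mathrm{GD}(\mathcal B,\mathcal C,\cdot)$ of [1] is then zero. Hence, for any fixed positive threshold, the false reject probability in [1] tends to one unless the number of outliers equals its upper bound.

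We therefore constrain only the flagging of nominal sequences, and ask how reliably a given outlier is found. We answer this for all exponential growth rates of $M$ and of the margin.

### A. Main Contributions

Throughout, the alphabet is fixed and $\log M=O(n)$. The nominal distribution and that of the given outlier have full support, and the other outliers are chosen in the worst way.

First, we give a single-letter formula for the optimal tradeoff between the two error exponents (Theorem 1). It covers fixed, polynomial and exponential $M$, up to a bare majority of nominal sequences. It has a phase transition at margin $\sqrt M$. For growing margins, we also solve the problem in which the probability of flagging *any* nominal sequence is constrained (Corollary 1).

Second, suppose that the outliers form a constant fraction below one half and $M\ge n^{1/2+\delta}$. No exponent is lost in this regime, and we determine the loss that does occur, up to a factor $1+o(1)$ (Theorem 2). Its dependence on $M$ is given by the inverse of the capacity function of the binary symmetric channel. Its constant shows the price of not knowing the number of outliers.

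### B. Related Works

The closest work in outlier testing, apart from [1], [2], is by Geiger *et al.* [4]. They let $M$ grow subexponentially, with a known number of identically distributed outliers. For a linear number of outliers, they obtain the known-distribution exponent in a typical sense.

The closest work in statistics is by Kotekal and Gao [5]. They found minimax rates, up to constant factors, for estimating a Gaussian null mean among shifted outliers. In our notation, their rates near breakdown depend on $\log(M/g^2)$ and change regime at $g\approx\sqrt M$. So the location of our transition has a precedent, although the exponents do not follow from their rates. We borrow two of their ideas: confining the outliers' contribution to a Fourier coefficient to a disc, and matching low frequencies in the converse. Wang, Chai and Gao [6] study confidence intervals in that model when the contamination level is unknown. Qiao and Valiant [7] study estimation from batches when the bad batches need not be i.i.d.

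Vinayak *et al.* [8] obtained the rates $1/n$ and $1/\sqrt{n\log M}$ for learning binomial mixtures. Lemma 3 below sharpens their coefficient bound and extends it to any finite alphabet. Its proof uses the growth bound for polynomials on a simplex due to Lundin and Baran, which we reprove. Lemma 4 is a variant of M. Riesz's interpolation formula. Combining pairwise tests over a grid is a classical device of Le Cam and Birgé.

## II. Problem Formulation and Test Design

### A. Problem Formulation

Let $\mathcal X$ be an alphabet of fixed size $k\ge2$. We observe independent sequences $X_1^n,\dots,X_M^n$, where $X_j^n$ is i.i.d. $P_j$ and has type $Q_j$. The test knows an integer $1\le T<M/2$.

A tuple $(P_1,\dots,P_M)$ has *nominal distribution* $P$ if at most $T$ of its entries differ from $P$. The sequences with $P_j\ne P$ are the outliers. A test $\phi_n$, possibly randomized, flags a subset of $[M]$. It is *$\lambda$-valid* if, for every tuple that has a nominal distribution and every nominal index $i$,
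$$\Pr\{i\text{ is flagged}\}\le e^{-n\lambda}.$$
This includes tuples without outliers, so false alarms are controlled as well.

Fix distinct distributions $P_{\rm N},P_{\rm A}$ of full support, and let $t\in[T]$. The *false reject probability* $\zeta_t(\phi_n)$ is the supremum of $\Pr\{i\text{ is not flagged}\}$. It is taken over all $i$ and all tuples in which $P_i=P_{\rm A}$ and at most $t$ entries differ from $P_{\rm N}$. The *margin* is
$$g:=M-T-t\ge1 .$$

The integers $M,T,t$ may depend on $n$, and we assume $\log M=O(n)$. Logarithms are natural, $[x]_+=\max\{x,0\}$, and $c,C$ denote positive constants independent of $n$. We use the standard facts that there are at most $(n+1)^k$ types and that the type class $\mathcal T_Q$ satisfies
$$(n+1)^{-k}e^{-nD(Q\|P)}\le P^n(\mathcal T_Q)\le e^{-nD(Q\|P)}. \tag{1}$$

### B. A Threshold-Based Test

Fix an index $i$. We use the other $M-1$ sequences to collect evidence against each candidate nominal distribution $P'$. Let $\mathcal W_s(P)$ be the set of laws of these sequences under which at most $s$ of their distributions differ from $P$.

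The first score is a truncated version of the score in [1]. Put $R_n:=\frac1n(\log M+k\log(n+1))$. Let $S_i(P')$ be the sum of the $M-1-T$ smallest of the numbers
$$[D(Q_j\|P')-R_n]_+,\qquad j\ne i .$$

The second score combines pairwise tests. For $s\in[T]$, let $K_s(P,P')$ be the largest $K\in[0,n^2]$ for which some event $\mathcal E$ satisfies
$$W(\mathcal E)\ge1-e^{-K}\ \ \forall\, W\in\mathcal W_{s-1}(P),\qquad W(\mathcal E)\le e^{-K}\ \ \forall\, W\in\mathcal W_T(P').$$
Fix such an event $\mathcal E_s(P,P')$. Let $\mathcal G$ be the set of types with denominator $k(nM+1)$. By rounding $knM\,P$ upwards and padding, we assign to each $P$ a point $\langle P\rangle\in\mathcal G$ with
$$P\le\Big(1+\frac1{nM}\Big)\langle P\rangle\quad\text{pointwise}. \tag{2}$$

For $n\ge3$, define
$$E_i(P'):=1-\frac2n+\frac1{en}\Big(e^{nS_i(P')}+\frac1{M|\mathcal G|}\sum_{P\in\mathcal G}\sum_{s\in[T]}e^{K_s(P,\langle P'\rangle)}\mathbf 1\{\mathcal E_s(P,\langle P'\rangle)\}\Big).$$
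The test $\Psi_n$ flags $i$ if and only if
$$nD(Q_i\|P')+\log E_i(P')\ge n\lambda+k\log(n+1)\quad\text{for all }P'. \tag{3}$$

### C. Discussions

The margin arises as follows. To explain a given outlier as nominal, one needs $M-T$ sequences that include it and fit a common distribution $P'$. At least $g$ of them are truly nominal. When $M$ is large, those $g$ can be picked from the most atypical nominal sequences, which is why $R_n$ is subtracted in $S_i$. The pairwise tests exploit, in addition, that every outlier is itself i.i.d. We make no claim of computational efficiency.

**Lemma 1.**

(i) The mean of $E_i(P')$ is at most one under every $W\in\mathcal W_T(P')$, and $\Psi_n$ is $\lambda$-valid.

(ii) Let $W\in\mathcal W_{t-1}(P_{\rm N})$ and $K_0>0$, and write $K(P')=K_t(\langle P_{\rm N}\rangle,\langle P'\rangle)$. With probability at least $1-e^{-K_0+C\log(nM)}$,
$$\log E_i(P')\ge K(P')-C\log(nM)\quad\text{for all $P'$ with }K(P')\ge K_0 .$$

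*Proof.* If $P_j=P'$, then $\mathbb E\,e^{nD(Q_j\|P')}\le(n+1)^k$ by (1). Bounding $S_i$ by the sum over $M-1-T$ nominal indices gives $\mathbb E\,e^{nS_i(P')}\le(1+1/M)^M\le e$.

By (2), each law in $\mathcal W_s(P)$ is at most $e$ times a law in $\mathcal W_s(\langle P\rangle)$. So each term of the double sum has mean at most $e$, and $\mathbb E\,E_i(P')\le1$. Independence of $Q_i$ and $E_i$, together with Markov's inequality, gives validity. Part (ii) follows from the same domination and a union bound over $\mathcal G$. ∎

## III. Main Results

### A. Preliminaries

The Chernoff information is $\mathrm C(P,P'):=\min_Q\max\{D(Q\|P),D(Q\|P')\}$.

For $h\in\mathbb N\cup\{\infty\}$ and $\Delta\ge0$, with the convention $\infty\cdot0=0$, define
$$\mathrm{LD}_{h,\Delta}(\lambda):=\min_{\substack{Q,\,Q',\,P':\\ D(Q\|P')+h[D(Q'\|P')-\Delta]_+\le\lambda}}\Big(D(Q\|P_{\rm A})+h\,[D(Q'\|P_{\rm N})-\Delta]_+\Big). \tag{4}$$
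The minimum is attained, by compactness and lower semicontinuity. For $h=\infty$ it reads
$$\mathrm{LD}_{\infty,\Delta}(\lambda)=\min\{D(Q\|P_{\rm A}):\ D(Q\|P')\le\lambda,\ \mathrm C(P_{\rm N},P')\le\Delta\}. \tag{5}$$

For $w\in[0,1]$, let
$$I(w):=\tfrac{1+w}2\log(1+w)+\tfrac{1-w}2\log(1-w)=\sup_{y\ge0}\,(wy-\log\cosh y).$$
This is the capacity of the binary symmetric channel with crossover probability $(1-w)/2$. It is convex and satisfies $w^2/2\le I(w)\le w^2\log2$. Define
$$\omega(r):=I^{-1}\big(\min\{r/2,\log2\}\big),\qquad a(\sigma,\tau):=\arcsin\sqrt{\frac{\sigma\tau}{(1-\sigma)(1-\tau)}} .$$

Finally, put
$$\chi:=\Big(\sum_x\frac{(P_{\rm A}(x)-P_{\rm N}(x))^2}{P_{\rm N}(x)}\Big)^{1/2},\qquad V:=\mathrm{Var}_{P_{\rm A}}\Big[\log\frac{P_{\rm A}}{P_{\rm N}}\Big]>0 .$$
Let $\beta_p$ be the minimum of $P_{\rm N}^n(\psi)$ over randomized tests $\psi$ with $P_{\rm A}^n(\psi)\ge p$. This is the benchmark when both distributions are known. For fixed $\varepsilon\in(0,1)$, with $\Phi$ the standard normal cdf, Strassen [9] showed that
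$$-\log\beta_{1-\varepsilon}=nD(P_{\rm A}\|P_{\rm N})+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+O(\log n). \tag{6}$$

### B. Large Deviations

**Theorem 1.** Suppose that $\frac1n\log M\to R<\infty$, that $\frac1n\log g\to G$, and that $g\to g_\infty\in\mathbb N\cup\{\infty\}$. Put $\Delta:=[R-2G]_+$. For every $\lambda>0$, the test in (3) is $\lambda$-valid and
$$\liminf_{n\to\infty}-\frac1n\log\zeta_t(\Psi_n)\ge\mathrm{LD}_{g_\infty,\Delta}(\lambda).$$
Conversely, every sequence of $\lambda$-valid tests, even one designed for $(P_{\rm N},P_{\rm A},t)$, satisfies
$$\limsup_{n\to\infty}-\frac1n\log\zeta_t(\phi_n)\le\mathrm{LD}_{g_\infty,\Delta}(\lambda).$$

The proof is in Appendix A. We make three remarks.

For fixed $M$, the exponent is positive exactly when
$$\lambda<D(P_{\rm A}\|\bar P)+gD(P_{\rm N}\|\bar P),\qquad \bar P=\frac{P_{\rm A}+gP_{\rm N}}{1+g}.$$
Thus, in the worst case over distinct anomalous distributions, $M$, $T$ and $t$ matter only through $M-T-t$.

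If $g\to\infty$ and $G\ge R/2$, then (5) is Hoeffding's exponent for testing a known $P_{\rm N}$ against a known $P_{\rm A}$. If $g\to\infty$ and $G<R/2$, the exponent is positive exactly when
$$\lambda<\min\{D(P_{\rm A}\|P'):\ \mathrm C(P_{\rm N},P')\le R-2G\}.$$
This is strictly less than $D(P_{\rm A}\|P_{\rm N})$. It is zero if $\mathrm C(P_{\rm N},P_{\rm A})\le R-2G$.

The factor two in $R-2G$ needs more than counting. Suppose that each sequence is classified as $P_{\rm N}$ or $P'$. About $Me^{-n\mathrm C}$ of them are misclassified, and this bias exceeds the margin when $\mathrm C<R-G$. Lemma 2 removes the bias while keeping the mean contribution of every possible outlier in $[0,1]$. Only fluctuations of size about $\sqrt{Me^{-n\mathrm C}}$ remain.

**Corollary 1.** In Theorem 1, let $g_\infty=\infty$. Require instead that the probability of flagging at least one nominal sequence be at most $e^{-n\lambda}$, for every tuple that has a nominal distribution. Then the optimal false reject exponent is $\mathrm{LD}_{\infty,\Delta}(\lambda+R)$.

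### C. Second-Order Asymptotics

Let $\lambda^*(n,\varepsilon)$ be the supremum of those $\lambda$ for which some $\lambda$-valid test has $\zeta_t\le\varepsilon$. The test in this definition may be designed for $(P_{\rm N},P_{\rm A},t)$, but it must be valid for all tuples.

**Theorem 2.** Fix $\varepsilon\in(0,1)$ and $\delta>0$. Suppose that $n^{1/2+\delta}\le M\le e^{O(n)}$, that $t/M\to\sigma\in(0,\frac12)$, and that $T/M\to\tau\in[\sigma,\frac12]$. Put $\omega_n:=\omega\big(\frac1n\log\frac M{\sqrt n}\big)$. Then
$$n\lambda^*(n,\varepsilon)=-\log\beta_{1-\varepsilon}-(1+o(1))\,\frac{2\chi\,a(\sigma,\tau)}{\omega_n}. \tag{7}$$
The test in (3) has $\zeta_t\le\varepsilon$ for a threshold such that $n\lambda$ equals the right side of (7) minus $O(\log n)$.

The proof is in Appendix B.

Since $\omega(r)\sim\sqrt r$ as $r\to0$, for $M=\lceil n^b\rceil$ with $b>1/2$ we obtain
$$n\lambda^*=nD(P_{\rm A}\|P_{\rm N})+\sqrt{nV}\,\Phi^{-1}(\varepsilon)-(1+o(1))\,2\chi\,a(\sigma,\tau)\sqrt{\frac n{(b-\frac12)\log n}} .$$
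The test in (3) attains this expansion. The third term is smaller than $\sqrt n$ only by a factor of order $\sqrt{\log n}$.

For $M=\lceil e^{nR}\rceil$, the loss tends to the constant $2\chi a(\sigma,\tau)/\omega(R)$. It decreases strictly until $R=\log4$ and is constant afterwards.

If the number of outliers is known, so that $T=t$, then $a=\arcsin\frac\sigma{1-\sigma}$. With the choice $T=\lceil M/2-1\rceil$ of [1], $a=\arcsin\sqrt{\frac\sigma{1-\sigma}}$. With one percent of outliers, not knowing their number multiplies the loss by about ten.

## IV. Conclusion

We determined how much distinct outliers can hide a given one under a generalized Neyman–Pearson constraint. The results concern a fixed alphabet and the worst choice of the other outliers. Refined asymptotics for sublinear margins, and computationally efficient optimal tests, remain open.

## Appendix A: Proofs of Theorem 1 and Corollary 1

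### 1. Achievability for $G=0$

Here $\Delta=R$. Fix a finite $h\le g_\infty$. The indices counted in $S_i(P')$ include at least $(M-1-T)-(t-1)=g$ nominal ones. So for large $n$, if $i$ is not flagged, there are $P'$ and $h$ distinct nominal sequences, with types $Q'_1,\dots,Q'_h$, such that
$$D(Q_i\|P')+\sum_{l\le h}[D(Q'_l\|P')-R]_+\le\lambda+o(1).$$

For given types $Q,Q'_1,\dots,Q'_h$, the probability that $Q_i=Q$ and that distinct nominal sequences have the other $h$ types is at most
$$e^{-nD(Q\|P_{\rm A})}\prod_{l\le h}\min\{1,\,Me^{-nD(Q'_l\|P_{\rm N})}\}.$$
To see this, apply the union bound only to those $l$ whose factor is below one.

There are polynomially many tuples of types. By convexity, we may replace every $Q'_l$ by their average in both the constraint and the exponent. Lower semicontinuity then shows that the false reject exponent is at least $\mathrm{LD}_{h,R}(\lambda)$.

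If $g_\infty<\infty$, take $h=g_\infty$. Otherwise let $h\to\infty$. The values in (4) are bounded by $D(P_{\rm N}\|P_{\rm A})$. Hence every limit point of minimizers has $D(Q'\|P_{\rm N})\le R$ and $D(Q'\|P')\le R$, and is feasible for (5). So $\mathrm{LD}_{h,R}\to\mathrm{LD}_{\infty,R}$.

### 2. Achievability for $G>0$

**Lemma 2.** Let $G>0$. Suppose that, along a subsequence of $n$, we have $P\to P_{\rm N}$ and $P'\to P_*$, where $\mathrm C(P_{\rm N},P_*)>\Delta$. Then $K_t(P,P')=n^2$ for all large $n$ in the subsequence.

*Proof.* Choose $\eta>0$ with $\Delta+2\eta<\mathrm C(P_{\rm N},P_*)$. The sets $\{Q:D(Q\|P_{\rm N})\le\Delta+2\eta\}$ and $\{Q:D(Q\|P_*)\le\Delta+2\eta\}$ are compact and disjoint. Let $\mathcal A$ consist of the distributions nearer to the second set in the Euclidean norm $\|\cdot\|$.

By lower semicontinuity, there is $\xi>0$ such that $D(Q\|z)\ge\Delta+2\eta$ whenever $Q$ is within $\xi$ of $\mathcal A$ and $z$ is within $\xi$ of $P_{\rm N}$. The same holds with $\mathcal A^c$ and $P_*$.

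Let $B$ be the indicator that the first $n-4$ symbols of a sequence have their type in $\mathcal A$, and let $r(z)=\mathbb E_zB$. A partial derivative of $r$ of order $j\le2$ is at most $n^j$ times the probability of this event with $j$ symbols frozen. Put $\rho:=e^{-n(\Delta+\eta)}$. By (1), the function $r$ and its first two derivatives along the simplex are $O(\rho)$ within $\xi$ of $P_{\rm N}$. The same holds for $1-r$ within $\xi$ of $P_*$.

*Removing the bias.* Let $\ell$ be the first-order Taylor polynomial of $-r(z)/\|z-P'\|^2$ at $P$. Let $\ell'$ be that of $(1-r(z))/\|z-P\|^2$ at $P'$. Both have coefficients $O(\rho)$. Set
$$f_0(z):=r(z)+\ell(z)\|z-P'\|^2+\ell'(z)\|z-P\|^2 .$$
Then $f_0(P)=0$, $f_0(P')=1$, and the gradient along the simplex vanishes at both points. It follows that, on the whole simplex,
$$-C\rho\|z-P\|^2\le f_0(z)\le1+C\rho\|z-P'\|^2. \tag{8}$$
Within $\xi$ of $P_{\rm N}$, the lower bound is Taylor's theorem. Elsewhere $\|z-P\|\ge\xi/2$ and $f_0\ge r-C\rho\ge-C\rho$. The upper bound is symmetric.

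Now put
$$f(z):=f_0(z)+n\rho\,(1-2r(z))\,\|z-P\|^2\|z-P'\|^2 .$$
We claim that $0\le f\le1$ for large $n$. If $r(z)\ge1/4$, then $f(z)\ge1/4-o(1)$. If $r(z)<1/4$, then $\|z-P'\|\ge\xi/2$, so the added term is at least $n\rho\,\xi^2\|z-P\|^2/8$ and outweighs the loss in (8). The bound $f\le1$ is symmetric. We still have $f(P)=0$ and $f(P')=1$.

A polynomial of degree at most four has an unbiased estimator based on the last four symbols, and these are independent of $B$. So there is a statistic $U$ with $\mathbb E_zU=f(z)$ and $|U-B|\le Cn\rho$. Consequently
$$\mathrm{Var}_zU\le2\min\{f(z),1-f(z)\}+Cn\rho .$$

*The pairwise test.* Let $\mathcal E=\{\sum_{j\ne i}U(X_j^n)\le t-1+g/2\}$.

Under a law in $\mathcal W_{t-1}(P)$, choose $t-1$ indices that include all those with $P_j\neq P$, and let $s\ge0$ be the sum of $1-f(P_j)$ over them. The sum in $\mathcal E$ has mean $t-1-s$.

Under a law in $\mathcal W_T(P')$, choose $T$ indices likewise, and let $s\ge0$ be the sum of $f(P_j)$ over them. The mean is now $t-1+g+s$.

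In both cases the variance is at most $2s+CMn\rho$, and an error requires a deviation of $g/2+s$. Bernstein's inequality bounds both error probabilities by
$$\exp\big(-c\min\{g,\ g^2/(Mn\rho)\}\big).$$
Both entries of the minimum grow exponentially, since $G>0$ and $g^2/M\ge e^{-n\Delta-o(n)}$. ∎

Apply Lemma 1(ii) with $K_0=n^2$. Outside an event of probability $e^{-n^2+O(n)}$, failure to flag $i$ requires a $P'$ with $K(P')<n^2$ and $D(Q_i\|P')\le\lambda+o(1)$.

For each $n$, take a type $Q$ that minimizes $D(Q\|P_{\rm A})$ among the types that admit such a $P'$. By Lemma 2 and lower semicontinuity, every limit point of $(Q,P')$ is feasible for (5). The bound (1) completes the proof of achievability.

### 3. Converse

Take a minimizer $(Q,Q',P')$ of (4), and mix each of its components with weight $s>0$ on $P_{\rm N}$. All three now have full support. By convexity the constraint becomes strict, and the objective is at most $\mathrm{LD}_{g_\infty,\Delta}(\lambda)+o(1)$ as $s\to0$. If $g_\infty=\infty$, we also have
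$$\max\{D(Q'\|P_{\rm N}),D(Q'\|P')\}\le(1-s)\Delta. \tag{9}$$
Let $\mathcal T_Q,\mathcal T_{Q'}$ be the classes of types that converge to $Q,Q'$, and let $U_Q,U_{Q'}$ be the uniform laws on them.

Define two laws for sequences $2,\dots,M$, each with the sequences in uniformly random order:

- Under $W_1$, there are $T+g$ sequences from $P_{\rm N}$ and $t-1$ from $P'$.
- Under $W_0$, there are $T$ sequences from $P_{\rm N}$ and $t-1+g$ from $P'$.

These are mixtures of laws in $\mathcal W_{t-1}(P_{\rm N})$ and $\mathcal W_T(P')$, respectively. We claim that there is a probability law $W$ with $W_1\ge c_1W$ and $W_0\ge c_0W$, where
$$c_1=e^{-ng_\infty[D(Q'\|P_{\rm N})-\Delta]_+-o(n)},\qquad c_0=e^{-ng_\infty[D(Q'\|P')-\Delta]_+-o(n)}. \tag{10}$$

For $p\le P_{\rm N}^n(\mathcal T_{Q'})$ and $q\le P'^n(\mathcal T_{Q'})$, write
$$P_{\rm N}^n=(1-p)A+pU_{Q'},\qquad P'^n=(1-q)A'+qU_{Q'},$$
where $A,A'$ are probability laws. Let $N,N'$ be the numbers of sequences drawn from $A,A'$. Given $(N,N')$, the data have the same law under $W_0$ and $W_1$. The law of $(N,N')$ is
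$$\begin{aligned}&\mathrm{Bin}(T+g,1-p)\times\mathrm{Bin}(t-1,1-q)&&\text{under }W_1,\\ &\mathrm{Bin}(T,1-p)\times\mathrm{Bin}(t-1+g,1-q)&&\text{under }W_0 .\end{aligned}$$

*Case $g_\infty<\infty$.* Take $p$ and $q$ as large as allowed, but at most $1/(2M)$. Both $T+g$ and $t-1+g$ are at least $M/3$. So the outcome $(N,N')=(T,t-1)$ has probability at least $\frac12(Mp/3g)^g$ under $W_1$, and at least $\frac12(Mq/3g)^g$ under $W_0$. Since $\Delta=R$, this gives (10).

*Case $g_\infty=\infty$, $\Delta=0$.* Here $P'=P_{\rm N}$ by (9), so $W_0=W_1$.

*Case $g_\infty=\infty$, $\Delta>0$.* Here $g=o(M)$, so $T$ and $t-1$ exceed $M/3$ for large $n$. Take $p=q=\frac12\min\{P_{\rm N}^n(\mathcal T_{Q'}),P'^n(\mathcal T_{Q'})\}$. Shifting a unimodal law by at most $g$ changes it in total variation by at most $g$ times its largest atom. Hence, by (9),
$$\mathrm{TV}(W_0,W_1)\le\frac{Cg}{\sqrt{Mp}}\le e^{-ns\Delta/2+o(n)}.$$
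So (10) holds with $c_0=c_1=1/2$.

Let $\varphi$ be the probability that sequence 1 is flagged under $U_Q\times W$. Validity gives $e^{-n\lambda}\ge P'^n(\mathcal T_Q)\,c_0\,\varphi$. Since the constraint is strict, $\varphi\to0$. On the other hand,
$$\zeta_t\ge P_{\rm A}^n(\mathcal T_Q)\,c_1\,(1-\varphi).$$
Letting $n\to\infty$ and then $s\to0$ proves the converse. ∎

### 4. Proof of Corollary 1

For achievability, use (3) with threshold $\lambda+\frac1n\log M$ and a union bound. The arguments above allow an $o(1)$ change in the threshold.

For the converse, choose $(Q,Q',P')$ as above for $\lambda+R$. Write $P'^n=q_1U_Q+(1-q_1)A''$ with $q_1=\frac12\min\{P'^n(\mathcal T_Q),1/M\}$. Note that $A''\ge P'^n/2$. Consider two experiments, each with all $M$ sequences in random order.

In the first, $T$ sequences come from $P_{\rm N}$ and $M-T$ from $P'$. Condition on exactly one of the latter being drawn from $U_Q$, and mark it. This event has probability at least $Mq_1/4$, which is exponentially larger than $e^{-n\lambda}$. So the marked sequence is flagged with conditional probability $o(1)$.

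In the second, one marked sequence comes from $P_{\rm A}$, $t-1$ come from $P'$, and the rest from $P_{\rm N}$. Condition on the marked sequence lying in $\mathcal T_Q$ and on no other being drawn from $U_Q$. This event has probability at least $P_{\rm A}^n(\mathcal T_Q)/2$.

If $\Delta>0$, the total variation bound above, with $A''$ in place of $P'^n$, shows that the two conditional laws differ by $o(1)$. If $\Delta=0$, then $P'=P_{\rm N}$. We then apply the decomposition to every sequence from $P_{\rm N}$, and the conditional laws coincide. In both cases $\zeta_t\ge(\frac12-o(1))P_{\rm A}^n(\mathcal T_Q)$. ∎

## Appendix B: Proof of Theorem 2

Write $a=a(\sigma,\tau)$, $L_n=\log(M/\sqrt n)$ and $\theta_n=a/(n\omega_n)$. The bounds on $I$ give
$$\min\{n,\,L_n/2\}\le n\omega_n^2\le L_n,\qquad L_n\ge\delta\log n. \tag{11}$$
We use the metric $d(P,P')=\arccos\sum_x\sqrt{P(x)P'(x)}$, which satisfies $D(P\|P')\ge d(P,P')^2$. We show that the other sequences locate the nominal distribution to within $(1+o(1))\theta_n$ in this metric, and no better.

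### 1. Polynomials on great circles

For orthonormal $v,u\in\mathbb R^k$ and $\psi\in\mathbb C$, let
$$\Gamma(\psi)_x:=\big(v_x\cos\tfrac\psi2+u_x\sin\tfrac\psi2\big)^2 .$$
This is a trigonometric polynomial of degree one, and it is a distribution for real $\psi$. For real $\varphi$ and $y$,
$$\|\Gamma(\varphi+\mathrm iy)\|_1=\big|\cos\tfrac{\varphi+\mathrm iy}2\big|^2+\big|\sin\tfrac{\varphi+\mathrm iy}2\big|^2=\cosh y. \tag{12}$$
If $d(P,P')=\theta>0$, the *circle through* $P,P'$ is given by $v=\sqrt P$ and $\sqrt{P'}=v\cos\theta+u\sin\theta$. On it, $\Gamma(0)=P$ and $\Gamma(2\theta)=P'$.

**Lemma 3.** Fix $\xi\in(0,1)$ and let $n\ge4/\xi$. Let $f$ be a complex polynomial of degree $J\le(1-\xi)n$ with $|f|\le1$ on the simplex. Then there is $U:\mathcal X^n\to\mathbb C$ with $\mathbb E_PU=f(P)$ for all $P$ and
$$|U|\le C(k,\xi)\exp\Big(nI\Big(\frac J{(1-\xi)n}\Big)\Big).$$

*Proof.* Let $z\in\mathbb C^k$ with $\sum_xz_x=1$, and write $z_x=(p_x+\mathrm iq_x)^2$ with $p,q$ real. Then $p\perp q$ and $\|p\|^2-\|q\|^2=1$. Hence $z=\Gamma(\mathrm iy)$ on some circle, with $y\ge0$ and $\cosh y=\|z\|_1$. The function $f\circ\Gamma$ is a trigonometric polynomial of degree at most $J$, bounded by one on the real line. By the maximum principle, $|f(z)|\le e^{Jy}$.

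Homogenize $f$ as
$$F(z)=\Big(\sum_xz_x\Big)^nf\Big(z\Big/\sum_xz_x\Big)=\sum_Nb_Nz^N,$$
where $N$ runs over count vectors with sum $n$. On sequences with counts $N$, set $U=b_N/\binom nN$. Then $\mathbb E_PU=f(P)$.

Fix $N$ and put $r=N/n$. Let $m_l(\cdot)$ be the multinomial law with $l$ trials and parameter $r$. Let $Z_x=r_xe^{\mathrm i\Theta_x}$, with independent uniform phases. Cauchy's formula gives $|U|\le\mathbb E|F(Z)|/m_n(N)$.

Write $s=|\sum_xZ_x|=1/\cosh y$ and $l=\lfloor\xi n/2\rfloor$. By the growth bound,
$$|F(Z)|\le s^ne^{Jy}\le s^{2l}\exp\Big((n-2l)\,I\Big(\frac J{n-2l}\Big)\Big).$$
By Parseval's identity, $\mathbb E\,s^{2l}=\sum_{N'}m_l(N')^2\le\max m_l$.

Finally, $m_l(N')=\prod_x\mathrm{Poi}(N'_x;lr_x)/\mathrm{Poi}(l;l)$. Stirling's formula gives $\max_j\mathrm{Poi}(j;\mu)\le C(1+\mu)^{-1/2}$ and $\mathrm{Poi}(j;j)\ge c(1+j)^{-1/2}$. Hence $\max m_l/m_n(N)\le C(n/l)^{k/2}$. ∎

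**Lemma 4.** Let $\sigma',\tau'>0$ with $\sigma'+\tau'<1$. Let $J$ be an integer with $J\ge\sqrt{13n}$, and suppose that $\theta:=d(P,P')=a(\sigma',\tau')/J$. Then there are mixtures $H_1,H_0,H$ of i.i.d. laws on $\mathcal X^n$ such that, pointwise,
$$\big|(1-\sigma')P^n+\sigma'H_1-(1-\tau')P'^n-\tau'H_0\big|\le\rho H .$$
Here $\rho=e^{-nI(J/n)}$ if $J<n$, and $\rho=0$ otherwise.

*Proof.* For all real $b$,
$$|(1-\sigma')-(1-\tau')e^{2\mathrm ib}|^2=(\tau'-\sigma')^2+4(1-\sigma')(1-\tau')\sin^2b. \tag{13}$$
At $b=J\theta\in(0,\pi/2)$ this equals $(\sigma'+\tau')^2$. So there is $\alpha\in(0,\pi)$ with
$$(1-\sigma')e^{\mathrm i\alpha}-(1-\tau')e^{\mathrm i(\alpha+2J\theta)}=\sigma'+\tau'. \tag{14}$$
Taking imaginary parts shows that $\alpha+2J\theta<\pi$.

Consider the $2\pi$-periodic function
$$\Lambda(\psi):=-\frac{(1-\sigma')\sin\alpha\,\sin\theta}{2\sin(J\psi+\alpha)\,\sin\frac\psi2\,\sin\frac{\psi-2\theta}2}.$$
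Its residue at $0$ is $1-\sigma'$. By (14), its residue at $2\theta$ is $-(1-\tau')$. Its other poles are $\psi_m=(m\pi-\alpha)/J\in(2\theta,2\pi)$ for $m\in[2J]$. Their residues are $(-1)^{m+1}w_m$ with $w_m>0$.

For a trigonometric polynomial $F$, the sum of the residues of $F\Lambda$ over one period is
$$\nu(F):=(1-\sigma')F(0)-(1-\tau')F(2\theta)+\sum_m(-1)^{m+1}w_mF(\psi_m).$$
By the residue theorem, for every $y>0$,
$$|\nu(F)|\le\frac1{2\pi}\sum_\pm\int_0^{2\pi}|(F\Lambda)(\varphi\pm\mathrm iy)|\,d\varphi. \tag{15}$$
Since $|\Lambda|=O(e^{-(J+1)y})$ as $y\to\infty$, we get $\nu(F)=0$ whenever $\deg F\le J$.

Apply this to $F=1$ and to $F=\cos(J\psi+\alpha)$, and use (14). The results are
$$\sum_{m\text{ odd}}w_m-\sum_{m\text{ even}}w_m=\sigma'-\tau',\qquad\sum_mw_m=\sigma'+\tau' .$$
So the odd weights sum to $\sigma'$ and the even weights to $\tau'$. On the circle through $P,P'$, define
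$$\sigma'H_1=\sum_{m\text{ odd}}w_m\Gamma(\psi_m)^n,\qquad\tau'H_0=\sum_{m\text{ even}}w_m\Gamma(\psi_m)^n .$$
At a sequence $x^n$, the difference in the lemma is $\nu(F)$ for $F(\psi)=\prod_{l\le n}\Gamma(\psi)_{x_l}$, which has degree at most $n$. This settles the case $J\ge n$.

Let $J<n$. By (12), $|F(\varphi\pm\mathrm iy)|$ is $\cosh^ny$ times the probability of $x^n$ under an i.i.d. law that depends only on $(\varphi,y)$. Moreover, on these two lines,
$$|\sin(J\psi+\alpha)|\ge\sinh Jy,\qquad\int_0^{2\pi}\frac{d\varphi}{|\sin\frac{\varphi+\mathrm iy}2|^2}=\frac{4\pi}{\sinh y}.$$
By (15) and the Cauchy–Schwarz inequality, there is a mixture $H$ of i.i.d. laws with
$$|\nu(F)|\le\frac{2\theta\cosh^ny}{\sinh y\,\sinh Jy}\,H(x^n).$$
Choose $\tanh y=J/n$. Then $\sinh y\ge J/n$ and $\sinh Jy\ge e^{Jy}/4$. Since $\theta\le\pi/(2J)$, the factor is at most $(4\pi n/J^2)\,e^{-nI(J/n)}\le\rho$. ∎

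### 2. Two facts about the given outlier

Call $x^n$ *typical* if its type is within $n^{-1/4}$ of $P_{\rm A}$. Under $P_{\rm A}^n$, this fails with probability $O(e^{-c\sqrt n})$. For typical $x^n$ and any $P'$ with $d(P_{\rm N},P')=\theta$,
$$\log\frac{P'^n(x^n)}{P_{\rm N}^n(x^n)}\le(\chi+o(1))\,n\theta\,(2+C\theta). \tag{16}$$
Indeed, if $Q$ is the type of $x^n$, the left side is at most $n\sum_x(Q-P_{\rm N})(P'-P_{\rm N})/P_{\rm N}$. Now use the Cauchy–Schwarz inequality and $\|\sqrt{P'}-\sqrt{P_{\rm N}}\|\le\theta$.

Next, for $p,p'$ in a fixed compact subinterval of $(0,1)$,
$$|\log\beta_p-\log\beta_{p'}|\le C\sqrt n\,|p-p'|. \tag{17}$$
To see this, let $\imath=\log(P_{\rm A}^n/P_{\rm N}^n)$, and let $\gamma$ be the Neyman–Pearson threshold for power $p$. The function $\beta_p$ is piecewise linear with slope $e^{-\gamma}$. Also $\gamma=nD(P_{\rm A}\|P_{\rm N})+O(\sqrt n)$. For a large constant $C$, the Berry–Esseen theorem gives
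$$\beta_p\ge e^{-\gamma-C}P_{\rm A}^n\{\gamma<\imath\le\gamma+C\}\ge ce^{-\gamma}/\sqrt n ,$$
which proves (17).

### 3. Achievability

Fix $\eta>0$ and let $P=\langle P_{\rm N}\rangle$. We first show that, uniformly over $P'$ with $\theta:=d(P,P')\ge(1+\eta)\theta_n$,
$$\frac{K_t(P,P')}{n\theta+\log(nM)}\to\infty. \tag{18}$$

*Far candidates.* Suppose that $\theta\ge C_0\sqrt{(\log n)/n}$, with $C_0$ large. Let $\mathcal E$ be the event that at least $T+g/2$ of the types satisfy $d(Q_j,P)<\theta/2$. Under either hypothesis, an error requires at least $g/2$ nominal types to lie at distance at least $\theta/2$ from their own distribution. Since $g\ge cM$, this has probability at most
$$2^M\big((n+1)^ke^{-n\theta^2/4}\big)^{g/2}\le e^{-cMn\theta^2}.$$
This gives (18), because $M\theta\to\infty$ and $Mn\theta^2\ge M\log n$.

*Near candidates.* Suppose that $\theta<C_0\sqrt{(\log n)/n}$. Fix $\xi>0$ and $a'\in(a,\pi/2)$ with $a'\le(1-\xi)^3(1+\eta)a$. Let $j=\lfloor a'/\theta\rfloor$ and $l=\lceil\log n\rceil$. With $v,u$ from the circle through $P,P'$, define
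$$h(w)=\big((v+\mathrm iu)\cdot w\big)^{2j}(v\cdot w)^{2l},\qquad f(z)=\frac12\sum_{s\in\{\pm1\}^k}h(s\circ\sqrt z),$$
where $\circ$ is the entrywise product. The sum keeps only monomials that are even in every coordinate. So $f$ is a polynomial in $z$ of degree at most $j+l$, and $j+l\le(1-\xi)^2n\omega_n$ for large $n$.

For unit vectors $w$ we have $|(v+\mathrm iu)\cdot w|\le1$. If also $w\ge0$ and $s$ is not constant, then $|(s\circ v)\cdot w|\le v\cdot w$, and
$$((s\circ v)\cdot w)^2+(v\cdot w)^2\le1+|(s\circ v)\cdot v|\le2-2\min_xP(x).$$
Thus $|h(s\circ w)|\le(1-\min_xP(x))^l$, and $f(z)=h(\sqrt z)+o(1)$ uniformly on the simplex. Consequently
$$|f|\le1+o(1),\qquad f(P)=1+o(1),\qquad f(P')=e^{2\mathrm ia'}+o(1).$$
Lemma 3 and convexity of $I$ give an unbiased estimator $U$ of $f$ with $|U|\le Ce^{(1-\xi)L_n/2}$.

Average $U$ over the $M-1$ sequences. Under $\mathcal W_{t-1}(P)$, the mean of the average is within $\sigma+o(1)$ of $1-\sigma$. Under $\mathcal W_T(P')$, it is within $\tau+o(1)$ of $(1-\tau)e^{2\mathrm ia'}$. By (13) and $a'>a$, these two discs are a fixed positive distance apart. Separate them by a line and apply Hoeffding's inequality. This gives
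$$K_t(P,P')\ge\min\{n^2,\ cMe^{-(1-\xi)L_n}\}=\min\{n^2,\ c\sqrt n\,e^{\xi L_n}\},$$
and (18) follows from (11).

*The tests.* By (2) and (11), rounding to the grid changes $d$ by $O((nM)^{-1/2})=o(\theta_n)$. Apply Lemma 1(ii) with $K_0$ a large multiple of $\log(nM)$. By (18), with probability at least $1-1/n$, the quantity $\log E_i(P')$ exceeds the right side of (16) for all $P'$ with $d(P_{\rm N},P')\ge(1+2\eta)\theta_n$. For the remaining $P'$, we use $E_i\ge1-2/n$ and $n\theta_n\ge a$. On this event, for all $P'$ and all typical $x^n$,
$$P'^n(x^n)\le e^{b_n}E_i(P')\,P_{\rm N}^n(x^n),\qquad b_n:=(1+3\eta)\frac{2\chi a}{\omega_n}. \tag{19}$$

Let $\psi$ be the Neyman–Pearson test of power $1-\varepsilon+2/n$, set to zero on atypical sequences. Flag $i$ with probability $\psi(X_i^n)$ if $P'^n(\psi)\le e^{-n\lambda}E_i(P')$ for all $P'$, and do not flag it otherwise. Lemma 1(i), independence and Markov's inequality show that this test is $\lambda$-valid. If $e^{-n\lambda}=e^{b_n}\beta_{1-\varepsilon+2/n}$, then (19) gives $\zeta_t\le\varepsilon$ for large $n$. By (17), and since $\eta$ is arbitrary, this proves the lower bound in (7).

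For the test in (3), the inequality (19) gives, for typical $X_i^n$,
$$nD(Q_i\|P')+\log E_i(P')\ge nD(Q_i\|P_{\rm N})-b_n\ge\imath(X_i^n)-b_n .$$
The Berry–Esseen theorem and (6) now give the last assertion of Theorem 2.

### 4. Converse

Fix $\eta\in(0,1)$ and put $\theta=(1-\eta)\theta_n$. Let $P'=\Gamma(2\theta)$ on the circle with $v=\sqrt{P_{\rm N}}$ and $u=(P_{\rm A}-P_{\rm N})/(\chi\sqrt{P_{\rm N}})$. For large $n$ we have $d(P_{\rm N},P')=\theta$. Since $\log(P'/P_{\rm N})=2\theta u/v+O(\theta^2)$, every typical sequence satisfies
$$P'^n(x^n)\ge e^{2n\theta(\chi-o(1))}P_{\rm N}^n(x^n). \tag{20}$$

*Two populations.* Let $J=\lceil(1+\eta/2)n\omega_n\rceil$. By (11), $J^2/n\to\infty$. The product $J\theta$ converges to a limit in $(0,a)$. So $J\theta=a(s\sigma,s\tau)$ for some $s\in(0,1)$ that stays bounded away from one. Apply Lemma 4 with $(\sigma',\tau')=(s\sigma,s\tau)$. Convexity of $I$ gives $\rho^2\le e^{-(1+\eta/2)L_n}$.

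For a small fixed $\gamma>0$, define
$$\begin{aligned}\mu_1&=(1-\gamma)\big((1-\sigma')P_{\rm N}^n+\sigma'H_1\big)+\gamma H,\\ \mu_0&=(1-\gamma)\big((1-\tau')P'^n+\tau'H_0\big)+\gamma H .\end{aligned}$$
The total weights outside the first components stay below $\sigma$ and $\tau$, respectively, by a fixed amount. The $\chi^2$-divergence of $\mu_1$ from $\mu_0$ is at most $\rho^2/\gamma$.

Draw $M-1$ sequences independently from $\mu_1$. Let $W_1$ be their law given that at most $t-1$ of them avoid the first component. Define $W_0$ in the same way from $\mu_0$ and $T$. These are mixtures of laws in $\mathcal W_{t-1}(P_{\rm N})$ and $\mathcal W_T(P')$. We claim that for every $\kappa>0$ and every function $0\le\varphi\le1$,
$$W_1(\varphi)\le e^\kappa W_0(\varphi)+\epsilon_n,\qquad\epsilon_n:=\frac{M\rho^2}{\gamma\kappa}+2e^{-cM}. \tag{21}$$

Let $Y$ be the likelihood ratio of $\mu_1^{M-1}$ to $\mu_0^{M-1}$, and put $x=M\rho^2/\gamma$. Under $\mu_0^{M-1}$ we have $\mathbb E(Y-1)^2\le e^x-1$. Hence
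$$\mathbb E[Y-e^\kappa]_+\le\min\Big\{1,\frac{e^x-1}{e^\kappa-1}\Big\}\le\frac x\kappa .$$

Under $\mu_0$, label a sequence $Z=1$ if it avoids the first component. Attach labels to sequences from $\mu_1$ using the same conditional law of $Z$ given the sequence. This leaves the likelihood ratio unchanged and changes the mean of $Z$ by at most $\rho$. By Hoeffding's inequality, the event $\mathcal Z=\{\sum_jZ_j\le T\}$ has probability at least $1-e^{-cM}$ under $\mu_1^{M-1}$. Therefore
$$\mu_1^{M-1}(\varphi)\le e^\kappa\mu_0^{M-1}(\varphi\mathbf 1_{\mathcal Z})+x/\kappa+e^{-cM}.$$
Finally, $\mu_0^{M-1}(\varphi\mathbf 1_{\mathcal Z})\le W_0(\varphi)$ and $W_1(\varphi)\le\mu_1^{M-1}(\varphi)+e^{-cM}$. This proves (21).

*Reduction to one sequence.* Take $\kappa=\eta/\omega_n$. By (11),
$$\sqrt n\,\omega_n\epsilon_n\le\frac{L_ne^{-\eta L_n/2}}{\gamma\eta}+o(1)\to0. \tag{22}$$
In particular $\epsilon_n\to0$.

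Consider a $\lambda$-valid test with $\zeta_t\le\varepsilon$. For $b\in\{0,1\}$, let $\varphi_b(x^n)$ be the probability that it flags sequence 1 when $X_1^n=x^n$ and the other sequences follow $W_b$. Then $P_{\rm A}^n(\varphi_1)\ge1-\varepsilon$ and $P'^n(\varphi_0)\le e^{-n\lambda}$.

Let $\psi$ equal $[\varphi_1-\epsilon_n]_+$ on typical sequences and zero elsewhere. By (21), $\psi\le e^\kappa\varphi_0$. Its power under $P_{\rm A}^n$ is at least $p_n:=1-\varepsilon-\epsilon_n-Ce^{-c\sqrt n}$. By (20),
$$e^{\kappa-n\lambda}\ge P'^n(\psi)\ge e^{2n\theta(\chi-o(1))}\beta_{p_n}.$$
With (17) and (22), this yields
$$n\lambda\le-\log\beta_{1-\varepsilon}-\frac{2(1-\eta)\chi a-\eta-o(1)}{\omega_n}.$$
Since $\eta$ is arbitrary, the upper bound in (7) follows. ∎
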